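# A damped secant iteration method for P-contractions and for horizontal linear complementarity problems with a convergent majorant

Claude

*Autonomous unpublished manuscript*

**Abstract**
Modulus-based splitting methods for horizontal linear complementarity problems are usually analyzed through a nonnegative matrix that majorizes the iteration componentwise. If this majorant contracts a known weighted maximum norm by the factor $1-\delta$, the analysis guarantees one digit in $O(1/\delta)$ iterations. We show that the dependence on $1/\delta$ can be made logarithmic. Let a map be a linear combination of Lipschitz terms, each in at most $d$ variables, whose known Lipschitz constants form such a majorant. Then a secant method reduces an initial error bound by the factor $\varepsilon$ with $O(d^2\Lambda\log(\Lambda/\varepsilon))$ linear solves, where $\Lambda=1+\ln(1/\delta)$. The bound is independent of the dimension, and the terms need not be smooth, monotone or convex. It applies with $d=1$ to every solvable horizontal problem whose two-step majorant is convergent. Under a weighted diagonal dominance condition with given weights and no sign assumption, the running time is nearly linear, with high probability. A polynomial dependence on $d$ is unavoidable for methods that use polynomially many function values.

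**Keywords** Horizontal linear complementarity problem · Modulus-based method · P-contraction · $H_+$-matrix · Iteration complexity

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP). The horizontal form arises, for instance, in piecewise linear networks and in lubrication.

Bai's modulus-based matrix splitting method [2] was carried over to (1) by Mezzadri and Galligani [15]. Zheng and Vong refined its theory for $H_+$-matrices [23] and accelerated it by a second splitting [24]. Their convergence theorems link the entries of $A$ and $B$ in size and in sign, and they ask whether this assumption can be weakened.

Like most proofs in the area, theirs rests on an estimate of the type

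$$|G(x)-G(y)|\le J|x-y|,\qquad J\ge0,\quad\rho(J)<1, \tag{2}$$

for the iteration map $G$. Such a map is called a *P-contraction* [18, Section 13.1], and we call $J$ a *convergent majorant*. If $Ju\le(1-\delta)u$ for some $u>0$, then (2) guarantees one digit in $O(1/\delta)$ iterations. For discretized elliptic problems, $\delta$ is typically of the order of the squared mesh size. The question behind the two-step method is how much faster one can be under such a hypothesis.

The methods that solve a linear system in each step do not settle this question.

- Nonsmooth Newton methods [14, 16] can need $n$ steps; see Example 2.
- Pivoting takes up to $n$ steps for the LCP of an $H_+$-matrix [19].
- Interior-point methods take $O(\sqrt n)$ steps per digit for monotone LCPs [12]; see [13] for recent work on wider classes. The exponent $1/2$ has been lowered to $1/3$, up to logarithms, for symmetric $M$-matrices [22].
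- For contractions given by function values, the bounds of [5, 21] grow polynomially with $n$.

The closest running time is that of Chen, Peng and Wang [4]. They solve the LCP of a symmetric graph Laplacian in nearly linear time, using its convex energy. A P-contraction has in general neither an energy nor an order structure. We know of no published iteration bound for such maps that is independent of $n$ and logarithmic in $1/\delta$. This includes the absolute value equation $x=Y|x|+b$ with $\rho(|Y|)<1$, studied in [20].

In this paper we prove such a bound for P-contractions built from terms in boundedly many variables, with a known majorant. The convergence factor $1-\delta$ is replaced by

$$\Big(1+\frac1{8d^2\,(2+\ln(1/\delta))}\Big)^{-1},$$

where $d$ is the number of variables in a term. For the HLCP, $d=1$ whatever the sparsity of $A$ and $B$.

Two ingredients of the method are familiar. Difference stencils and smoothing radii that shrink during the iteration occur in implicit filtering [8] and in smoothing methods [3]. Damping in proportion to a residual occurs in pseudo-transient continuation [11]. Our contribution is a termwise damping rule, together with an error invariant that this rule preserves for arbitrary Lipschitz terms.

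The method is set up in Section 2. Section 3 contains the convergence theorem, its consequences for the HLCP, and a lower bound in terms of $d$. Section 4 gives examples, and Section 5 concludes.

We close this section with notation. Inequalities, absolute values and maxima of vectors and matrices are entrywise, and $t_+=\max\{t,0\}$. The vector of ones is $e$, the $j$th unit vector is $e_j$, and $\rho(\cdot)$ is the spectral radius. For $u>0$, put $\|x\|_u=\max_j|x_j|/u_j$. We write $A=D_A-C_A$, where $D_A$ is the diagonal part of $A$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\rho(D_A^{-1}|C_A|)<1$. Operation counts refer to real arithmetic.

## 2 Damped secant method

We first recall the two-step method. Let $\Omega$ be a positive diagonal matrix, let $\gamma>0$, and put $E=B\Omega-A$. The substitution $z=(|x|+x)/\gamma$, $r=\Omega(|x|-x)/\gamma$ gives a one-to-one correspondence [15] between the solutions of (1) and those of

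$$(A+B\Omega)x=E|x|-\gamma q. \tag{3}$$

Two splittings of each of $A$ and $B$ induce splittings $A+B\Omega=M_i-N_i$, $i=1,2$. For nonsingular $M_i$, define

$$T_i(x)=M_i^{-1}\big(N_ix+E|x|-\gamma q\big),\qquad P_i=|M_i^{-1}N_i|+|M_i^{-1}E|. \tag{4}$$

**Method 1** [24] Starting from $x^{(0)}\in\mathbb R^n$, compute $x^{(k+1)}=T_2(T_1(x^{(k)}))$ for $k=0,1,\dots$.

The matrix $P_2P_1$ majorizes this iteration. The proof of [24, Theorem 1] gives $\rho(P_2P_1)<1$ for $H_+$-matrices and $H$-compatible splittings under two further assumptions. The first is that every nonzero $b_{ij}$ has the sign of $a_{ij}$. The second is that

$$|C_B|\Omega\le|C_A|\quad\text{and}\quad|C_A|\tilde u<\min\{D_A,D_B\Omega\}\,\tilde u\quad\text{for some }\tilde u>0. \tag{5}$$

We keep only the majorant. Consider an equation

$$x=G(x):=b+Y\Phi(x),\qquad Y\in\mathbb R^{n\times p},\quad\Phi=(g_1,\dots,g_p)^T, \tag{6}$$

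under the following assumptions.

**(A1)** Each $g_i:\mathbb R^n\to\mathbb R$ depends only on the variables in a given set $S_i$ of $d$ indices. A matrix $L=(l_{ij})\ge0$ is given, with $l_{ij}=0$ for $j\notin S_i$, such that $|\Phi(x)-\Phi(y)|\le L|x-y|$ for all $x,y$.

**(A2)** A vector $u>0$ and a number $\delta\in(0,1]$ are given such that $|Y|Lu\le(1-\delta)u$.

Sets with fewer than $d$ indices are padded arbitrarily. The map $G$ is a contraction in $\|\cdot\|_u$, so (6) has a unique solution $x^*$. Every map satisfying (2) with at most $d$ nonzero entries in each row of $J$ has this form, with $Y=I$. The matrix $Y$ may also be dense.

Given $a_0>0$, put

$$\Lambda=1+\ln\frac1\delta,\quad\tau=\frac1{8d^2(\Lambda+1)},\quad a_k=\frac{a_0}{(1+\tau)^k},\quad h_k=\frac{a_k}4,\quad\theta_k=\frac{a_k}{8d^2}. \tag{7}$$

Besides the iterate $x^{(k)}$, the new method carries a vector $v^{(k)}$ that approximates $\Phi(x^*)$.

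**Method 2** (Damped secant method) Choose $\bar x\in\mathbb R^n$ and a positive $a_0\ge\|\bar x-x^*\|_u$. Any positive $a_0\ge\|G(\bar x)-\bar x\|_u/\delta$ will do. Set $v^{(0)}=\Phi(\bar x)$ and $x^{(0)}=G(\bar x)$. For $k=0,1,\dots$, perform the following steps.

1. For each $i$ and each $j\in S_i$, evaluate $g_{ij}^\pm=g_i(x^{(k)}\pm h_ku_je_j)$ and form
$$\bar w_i=\frac1{2d}\sum_{j\in S_i}(g_{ij}^++g_{ij}^-),\qquad\bar c_{ij}=\frac{g_{ij}^+-g_{ij}^-}{2h_ku_j}.$$

2. For each $i$, compute
$$\xi_i=\Big(|v_i^{(k)}-\bar w_i|-\theta_k\sum_{j\in S_i}(l_{ij}-|\bar c_{ij}|)u_j\Big)_+,\qquad c_{ij}=\operatorname{sign}(\bar c_{ij})\Big(|\bar c_{ij}|-\frac{\xi_i}{2d\theta_ku_j}\Big)_+,$$
with $c_{ij}=0$ for $j\notin S_i$. Let $w_i$ be the number nearest to $\bar w_i$ that satisfies
$$|w_i-v_i^{(k)}|\le\theta_k\sum_{j\in S_i}(l_{ij}-|c_{ij}|)u_j. \tag{8}$$

3. With $C=(c_{ij})$, solve
$$(I-YC)s=b+Yw-x^{(k)}, \tag{9}$$
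and set $x^{(k+1)}=x^{(k)}+s$ and $v^{(k+1)}=w+Cs$.

By (A1) we have $|c_{ij}|\le|\bar c_{ij}|\le l_{ij}$, so Step 2 is well defined. Step 1 builds a secant model of each term. Step 2 flattens this model when it disagrees too much with the stored value $v_i^{(k)}$.

System (9) may be solved inexactly. We call $s$ *admissible* if

$$\|s\|_u\le\theta_k\quad\text{and}\quad\|x^{(k)}+s-b-Y(w+Cs)\|_u\le\delta\theta_{k+1}. \tag{10}$$

For (3) with $A+B\Omega$ nonsingular, take $\Phi(x)=|x|$, $L=I$, $d=1$ and $Y=(A+B\Omega)^{-1}E$. Method 2 then takes the following form.

**Method 3** (Modulus-based damped secant method) Start as in Method 2. In step $k$, put $\vartheta_j=\theta_ku_j$ and compute, for each $j$,

$$\bar w_j=\max\{|x_j^{(k)}|,2\vartheta_j\},\qquad\bar c_j=x_j^{(k)}/\bar w_j,$$

$$\xi_j=\big(|v_j^{(k)}-\bar w_j|-\vartheta_j(1-|\bar c_j|)\big)_+,\qquad c_j=\operatorname{sign}(\bar c_j)\big(|\bar c_j|-\xi_j/(2\vartheta_j)\big)_+.$$

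Let $w_j$ be the number nearest to $\bar w_j$ within distance $\vartheta_j(1-|c_j|)$ of $v_j^{(k)}$. With $C=\operatorname{diag}(c_j)$, solve

$$\big[A(I+C)+B\Omega(I-C)\big]x^{(k+1)}=E(w-Cx^{(k)})-\gamma q,$$

and set $v^{(k+1)}=w+C(x^{(k+1)}-x^{(k)})$.

Thus $Y$ is never formed, and a step of Method 3 costs about as much as a nonsmooth Newton step.

## 3 Convergence analysis

The error of $v^{(k)}$ will be measured with the function

$$\varphi_a(t)=|t|+a\exp(-|t|/a),\qquad a>0.$$

It is even, convex, continuously differentiable and increasing in $|t|$. It satisfies $\varphi_a\ge a$ and $|\varphi_a'|\le1$. The exponential decay of $\varphi_a(t)-|t|$ is what turns $1/\delta$ into $\ln(1/\delta)$.

We begin with three lemmas. In the first two, $a,a',h,\theta$ stand for $a_k,a_{k+1},h_k,\theta_k$, and

$$\psi(t)=\max\{|t|,2h\}.$$

Note that $h=2d^2\theta$. Also $a'\ge3h$, because $\tau\le1/16$.

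**Lemma 1** *Let $t,t'\in\mathbb R$.*

(i) *If $|t|\le\Lambda a$ and $|t'-t|\le\theta$, then $\varphi_a(t)-\theta\le\varphi_{a'}(t')$.*

(ii) *If $|t'-t|\le h$ and $0\le\eta\le1$, then*
$$(1-\eta)\varphi_{a'}(t)+\eta\psi(t')\le\varphi_{a'}\big((1-\eta)t+\eta t'\big).$$
*In particular, $\psi\le\varphi_{a'}$.*

*Proof* (i) For $\theta\le|t|\le\Lambda a$, (7) gives

$$\ln\frac{a\exp(-|t|/a)}{a'\exp(-(|t|-\theta)/a')}=\ln(1+\tau)+\frac{\tau|t|}a-\frac{(1+\tau)\theta}a\le\tau(1+\Lambda)-\frac\theta a=0.$$

Hence $\varphi_a(t)-\theta\le\varphi_{a'}(|t|-\theta)\le\varphi_{a'}(t')$. For $|t|<\theta$, the case just proved yields

$$\varphi_a(t)-\theta\le\varphi_a(\theta)-\theta\le\varphi_{a'}(0)\le\varphi_{a'}(t').$$

(ii) By symmetry we may take $t\ge0$. Put $R=\varphi_{a'}(t)+\varphi_{a'}'(t)(t'-t)$. Then

$$R=t'+\big(a'-(t'-t)\big)\exp(-t/a')\ge t'\qquad\text{and}\qquad R\ge a'-h\ge2h\ge-t'.$$

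So $R\ge\psi(t')$. The left side of the claim is therefore at most $\varphi_{a'}(t)+\eta\varphi_{a'}'(t)(t'-t)$, and convexity bounds this by the right side. ∎

The next lemma is the main step. It concerns a single term $g=g_i$. We drop the indices $i$ and $k$, and sums over $j$ run over $S_i$.

**Lemma 2** *Let $u=e$, and let $w,c$ be computed from $x,v$ by Steps 1 and 2. Put $t=x-x^*$ and $\lambda=\sum_jl_j$. Suppose that*

$$\|t\|_\infty\le\Lambda a\quad\text{and}\quad|v-g(x^*)|\le\sum_jl_j\varphi_a(t_j).$$

*Then every $s$ with $\|s\|_\infty\le\theta$ satisfies*

$$|w+c^Ts-v|\le\theta\lambda, \tag{11}$$

$$|w+c^Ts-g(x^*)|\le\sum_jl_j\varphi_{a'}(t_j+s_j). \tag{12}$$

*Proof* Inequality (11) follows from (8). To prove (12), write

$$\bar g(s)=\bar w+\bar c^Ts,\qquad\hat g(s)=w+c^Ts.$$

*The undamped model.* Let $\|y\|_\infty\le2d\theta=h/d$. Give the points $x\pm he_j$, $j\in S_i$, the weights $\frac1{2d}\pm\frac{y_j}{2h}$. These weights are nonnegative and sum to one. They define a random point $X$ with $\mathbb Eg(X)=\bar g(y)$, and with $\mathbb EX_j=x_j+y_j$ and $|X_j-x_j|\le h$ for $j\in S_i$.

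If $|t_j|\ge h$, then $X_j-x_j^*$ does not change sign, so $\mathbb E|X_j-x_j^*|=|t_j+y_j|$. If $|t_j|<h$, then $\mathbb E|X_j-x_j^*|\le2h$. By (A1),

$$|\bar g(y)-g(x^*)|\le\sum_jl_j\psi(t_j+y_j)\qquad\text{for }\|y\|_\infty\le2d\theta. \tag{13}$$

If $\xi=0$, then $\hat g=\bar g$, and (12) follows from (13) and $\psi\le\varphi_{a'}$.

*The damped model.* Let $\xi>0$. Then $v\ne\bar w$. Replacing $(g,v)$ by $(-g,-v)$ changes the signs of $\bar g$ and $\hat g$, so we may assume that

$$v-\bar w=\xi+\theta\Big(\lambda-\sum_j|\bar c_j|\Big).$$

Since

$$0\le|\bar c_j|-|c_j|\le\frac\xi{2d\theta}, \tag{14}$$

we have $v-\bar w>\theta(\lambda-\sum_j|c_j|)$. Hence $w=v-\theta(\lambda-\sum_j|c_j|)$.

Choose $\sigma_j\in\{-1,1\}$ with $\bar c_j=\sigma_j|\bar c_j|$. Then, for every $y$,

$$\bar g(y)=v-\theta\lambda-\xi+\sum_j|\bar c_j|(\theta+\sigma_jy_j),\qquad\hat g(y)=v-\theta\lambda+\sum_j|c_j|(\theta+\sigma_jy_j). \tag{15}$$

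Fix $s$ with $\|s\|_\infty\le\theta$, and put $\nu_j=\theta+\sigma_js_j\in[0,2\theta]$.

*Lower bound.* By (14) and (15),

$$\hat g(s)-\bar g(s)=\xi-\sum_j(|\bar c_j|-|c_j|)\nu_j\ge0.$$

Together with (13), this gives $\hat g(s)-g(x^*)\ge-\sum_jl_j\varphi_{a'}(t_j+s_j)$.

*Upper bound.* Put

$$Z=\{j:c_j\ne0\},\qquad\eta=\frac1{2d\theta}\sum_{j\in Z}\nu_j\in[0,1].$$

For $j\in Z$ the second inequality in (14) is an equality. Therefore

$$\hat g(s)=v-\theta\lambda-\eta\xi+\sum_{j\in Z}|\bar c_j|\nu_j. \tag{16}$$

Define $s'$ and $s''$ by

$$s_j'=-\sigma_j\theta,\quad s_j''=\sigma_j(\nu_j/\eta-\theta)\quad(j\in Z),\qquad s_j'=s_j''=s_j\quad(j\notin Z).$$

If $\eta=0$, then $\nu_j=0$ on $Z$, and we read $\nu_j/\eta$ as $0$. In all cases $0\le\nu_j/\eta\le2d\theta$ on $Z$. It follows that

$$s=(1-\eta)s'+\eta s'',\qquad\|s'\|_\infty\le\theta,\qquad\|s''\|_\infty\le2d\theta,\qquad\|s''-s'\|_\infty\le2d\theta\le h.$$

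The terms with $j\notin Z$ in formula (15) for $\bar g(s'')$ are nonnegative, so

$$\eta\,\bar g(s'')\ge\eta(v-\theta\lambda-\xi)+\sum_{j\in Z}|\bar c_j|\nu_j.$$

Comparing with (16), we obtain

$$\hat g(s)\le(1-\eta)(v-\theta\lambda)+\eta\,\bar g(s''). \tag{17}$$

By the hypothesis and Lemma 1(i),

$$v-\theta\lambda-g(x^*)\le\sum_jl_j\big(\varphi_a(t_j)-\theta\big)\le\sum_jl_j\varphi_{a'}(t_j+s_j').$$

Insert this and (13) into (17), and apply Lemma 1(ii) to each coordinate. This gives

$$\hat g(s)-g(x^*)\le\sum_jl_j\big[(1-\eta)\varphi_{a'}(t_j+s_j')+\eta\psi(t_j+s_j'')\big]\le\sum_jl_j\varphi_{a'}(t_j+s_j),$$

which completes the proof of (12). ∎

The third lemma is the known nearly linear time solver for row diagonally dominant systems. It is needed only for the running times.

**Lemma 3** ([6, 7]; see also [10, Corollary 43]) *Let $W\in\mathbb R^{n\times n}$ have at most $m$ nonzero entries, where $m\ge n$, and let $\|W\|_\infty\le1-\delta$. Let $f\in\mathbb R^n$ and $0<\zeta<1/2$. A randomized algorithm finds, with probability at least $1-\zeta$, a vector $s$ with $\|(I-W)s-f\|_2\le\zeta\|f\|_2$. It uses $m\log^{O(1)}(n/(\delta\zeta))$ operations.*

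The signs of the entries of $W$ do not matter here. One may replace $W$ by $\begin{pmatrix}W_+&(-W)_+\\(-W)_+&W_+\end{pmatrix}$ and $f$ by $(f,-f)$, and take half the difference of the two blocks of the answer. The stated success probability is reached by repetition, since the residual can be checked.

We now prove the main theorem.

**Theorem 1** *Assume (A1) and (A2), and run Method 2 with admissible steps. At every step, (9) has a unique solution, and this solution is admissible. The iterates satisfy*

$$\|x^{(k)}-x^*\|_u\le\Lambda a_0\Big(1+\frac1{8d^2(\Lambda+1)}\Big)^{-k},\qquad\Lambda=1+\ln\frac1\delta. \tag{18}$$

*In particular, for $0<\varepsilon<1$, we have $\|x^{(k)}-x^*\|_u\le\varepsilon a_0$ whenever $k\ge17d^2\Lambda\ln(\Lambda/\varepsilon)$.*

*Proof* The method is invariant under the change of variables $x\mapsto\operatorname{diag}(u)^{-1}x$, so we take $u=e$. We prove by induction that

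$$\|x^{(k)}-b-Yv^{(k)}\|_\infty\le\delta\theta_k,\qquad|v^{(k)}-\Phi(x^*)|\le L\,\varphi_{a_k}(x^{(k)}-x^*), \tag{19}$$

where $\varphi_{a_k}$ acts entrywise.

For $k=0$, the first left side is zero. The second inequality holds because $|\Phi(\bar x)-\Phi(x^*)|\le a_0Le$ and $\varphi_{a_0}\ge a_0$.

Suppose that (19) holds for $k$, and put $\mu=\|x^{(k)}-x^*\|_\infty/a_k$. We have

$$x^{(k)}-x^*=(x^{(k)}-b-Yv^{(k)})+Y(v^{(k)}-\Phi(x^*)).$$

By (19), (A2) and $\theta_k\le a_k/8$,

$$\mu\le\frac\delta8+(1-\delta)\big(\mu+\exp(-\mu)\big),\qquad\text{hence}\qquad\mu\le\frac18+\frac{\exp(-\mu)}\delta.$$

If $\mu>\Lambda$, the last expression is less than $1/8+\exp(-1)<1\le\Lambda$, a contradiction. Thus

$$\|x^{(k)}-x^*\|_\infty\le\Lambda a_k, \tag{20}$$

and Lemma 2 applies to every term.

Now consider the affine map

$$s\mapsto b+Y(w+Cs)-x^{(k)}=(b+Yv^{(k)}-x^{(k)})+Y(w+Cs-v^{(k)}).$$

It is a contraction, since $|C|\le L$. If $\|s\|_\infty\le\theta_k$, then (11) and (19) bound the norm of the image by $\delta\theta_k+(1-\delta)\theta_k=\theta_k$. The unique fixed point of this map is the solution of (9), and it therefore lies in the cube $\|s\|_\infty\le\theta_k$. Its residual is zero, so it is admissible.

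For any admissible $s$, the two inequalities of (19) for $k+1$ are the second inequality of (10) and inequality (12). This completes the induction, and (20) is (18). The last assertion follows from $1/\ln(1+\tau)\le1+1/\tau\le17d^2\Lambda$. ∎

*Remark 1* Suppose only that $J=|Y|L$ has $\rho(J)<1$, and let $\kappa=\|(I-J)^{-1}\|_\infty$. One linear solve gives $u=(I-J)^{-1}e$. This vector satisfies (A2) with $\delta=1/\kappa$, and $e\le u\le\kappa e$. Thus $O(d^2\log(2\kappa)\log(2\kappa/\varepsilon))$ steps reduce an error bound in the ordinary maximum norm by the factor $\varepsilon$. For the fast computation of such weight vectors, see [1].

Next we apply Theorem 1 to the HLCP.

**Theorem 2** *Suppose that (1) has a solution, that $M_1$ and $M_2$ are nonsingular, and that $\rho(P_2P_1)<1$. Then the solution is unique, and there are $u>0$ and $\delta\in(0,1]$ with*

$$\begin{pmatrix}0&P_1\\P_2&0\end{pmatrix}u\le(1-\delta)u. \tag{21}$$

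*For any such $u$ and $\delta$, apply Method 2 to $G(y,x)=(T_1(x),T_2(y))$. Its iterates converge to $(x^*,x^*)$, where $x^*$ solves (3), and they satisfy (18) with $d=1$. Each step amounts to one linear system with a matrix*

$$\begin{pmatrix}M_1&-N_1\Theta_1-E\Theta_2\\-N_2\Theta_3-E\Theta_4&M_2\end{pmatrix},$$

*where the $\Theta_i$ are diagonal matrices with entries in $[-1,1]$.*

*Proof* Take as terms the components of $x$, $|x|$, $y$ and $|y|$. Each depends on one variable and has Lipschitz constant one. By (4), $|Y|L$ is the matrix in (21). Its square is $\operatorname{diag}(P_1P_2,P_2P_1)$, so its spectral radius is less than one. Remark 1 then provides $u$ and $\delta$.

Every solution $x^*$ of (3) gives a fixed point $(x^*,x^*)$ of $G$. This proves uniqueness, and Theorem 1 gives the error bound. Multiplying (9) by $\operatorname{diag}(M_1,M_2)$ yields the stated matrix. ∎

Theorem 1 also applies directly to the unsplit equation (3).

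**Corollary 1** *Let $A+B\Omega$ be nonsingular. Suppose that $|(A+B\Omega)^{-1}E|u\le(1-\delta)u$, where $u>0$ and $0<\delta\le1$. Then (1) has a unique solution, and Method 3 satisfies (18) with $d=1$.*

Neither result requires $H_+$-matrices or a sign pattern. For sparse data we can also bound the total work.

**Theorem 3** *Assume (A1) and (A2), and let $\bar x$ and $a_0$ be as in Method 2. Let $Y$ be given by its nonzero entries, and let $m$ be their number plus $n+p$. For $0<\varepsilon<1/2$, a point $x$ with $\|x-x^*\|_u\le\varepsilon a_0$ can be found with probability at least $1-\varepsilon$. The number of operations and of evaluations of single terms $g_i$ is*

$$d^3m\log^{O(1)}\frac m{\delta\varepsilon}.$$

*Proof* Scale so that $u=e$, and run $K=\lceil17d^2\Lambda\ln(\Lambda/\varepsilon)\rceil$ steps. Setting up (9) takes $2dp$ evaluations and $O(dm)$ operations. The matrix $W=YC$ has at most $dm$ nonzero entries, and $\|W\|_\infty\le1-\delta$.

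By Theorem 1, the exact solution $\hat s$ of (9) has $\|\hat s\|_\infty\le\theta_k$. The right side of (9) therefore has maximum norm at most $2\theta_k$. Apply Lemma 3 with $\zeta=\min\{\delta^2/(8\sqrt n),\varepsilon/K\}$. On success it returns $s$ with

$$\|s-\hat s\|_\infty\le\delta^{-1}\zeta\sqrt n\cdot2\theta_k\le\delta\theta_k/4.$$

Clipping the entries of $s$ to $[-\theta_k,\theta_k]$ preserves this bound. The residual is then at most $\delta\theta_k/2\le\delta\theta_{k+1}$, so the clipped vector is admissible. Theorem 1 and a union bound over the $K$ steps finish the proof. ∎

**Corollary 2** *Let $A$ and $B$ have positive diagonals and $m$ nonzero entries in total. Put*

$$\Omega=D_AD_B^{-1},\qquad J=D_A^{-1}\max\{|C_A|,\,|C_B|\Omega\}. \tag{22}$$

*Suppose that $Ju\le(1-\delta)u$ for given $u>0$ and $\delta\in(0,1]$. Then (1) has a unique solution $(z^*,r^*)$. For $0<\varepsilon<1/2$, one can compute $z,r\ge0$ with $z^Tr=0$ and*

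$$\max\big\{\|z-z^*\|_u,\ \|\Omega^{-1}(r-r^*)\|_u\big\}\le\varepsilon\|D_A^{-1}q\|_u$$

*in $m\log^{O(1)}(m/(\delta\varepsilon))$ operations, with probability at least $1-\varepsilon$.*

*Proof* With $\gamma=2$, equation (3) reads

$$x=\tfrac12D_A^{-1}(C_A+C_B\Omega)x+\tfrac12D_A^{-1}(C_A-C_B\Omega)|x|-D_A^{-1}q. \tag{23}$$

Take $\Phi(x)=(x,|x|)$, so that $d=1$. The identity $|s+t|+|s-t|=2\max\{|s|,|t|\}$ gives $|Y|L=J$. Hence the solution exists and is unique.

For $q\ne0$, apply Theorem 3 with $\bar x=0$, $a_0=\|D_A^{-1}q\|_u/\delta$, and $\delta\varepsilon$ in place of $\varepsilon$. Then set $z=x_+$ and $r=\Omega(-x)_+$. ∎

*Remark 2* Corollary 2 covers the pairs in Theorems 1 and 2 of [24], and it does not need their sign assumption. Both theorems imply (5) for some parameter matrix $\tilde\Omega$. Put $u=D_A^{-1}\min\{D_A,D_B\tilde\Omega\}\tilde u$. With $\Omega$ as in (22), we have $u\le\tilde u$ and $\Omega u\le\tilde\Omega\tilde u$. Hence

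$$Ju\le D_A^{-1}|C_A|\tilde u<u.$$

The condition $\rho(J)<1$ is also symmetric in $A$ and $B$, since exchanging them replaces $J$ by $\Omega J\Omega^{-1}$. Neither matrix has to dominate the other.

Finally, we show that a power of $d$ must appear in Theorem 1. The proof uses hidden random directions, an idea due to Nemirovski [17]. A *round* is a batch of evaluations whose points depend only on earlier rounds. Each step of Method 2 is one round.

**Theorem 4** *Let $d,\ell\ge2$, $n=d\ell$ and $\delta=1/(4\ell)$. There is a random map $G$ with $\|x^*\|_\infty\le1$ that satisfies (A1) and (A2) with $b=0$, $Y=I$, $u=e$, and fixed $S_i$ and $L$, and that has the following property. An algorithm that evaluates $G$ at $Q$ points in fewer than $\ell$ rounds finds $x$ with $\|x-x^*\|_\infty<1/2$ with probability at most*

$$Q\ell\exp\Big(-\frac d{32\ell^2}\Big)+2^{-d}.$$

*Proof* Write $x=(x^1,\dots,x^\ell)$ with $x^i\in\mathbb R^d$. Let $\sigma^1,\dots,\sigma^\ell$ be independent and uniform in $\{-1,1\}^d$, and let $\pi$ clip each entry to $[-1,1]$. Define the blocks of $G$ by

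$$G^1(x)=\sigma^1,\qquad G^{i+1}(x)=(1-\delta)\Big(\frac{(\sigma^i)^T\pi(x^i)}d-\delta\Big)_+\sigma^{i+1}.$$

The assumptions hold with Lipschitz constants $(1-\delta)/d$. The fixed point has blocks $\mu_i\sigma^i$, where $\mu_1=1$ and $\mu_i\ge\mu_{i+1}\ge\mu_i-2\delta$. Thus $\mu_\ell\ge1/2$, and the last block of a successful output has the signs $\sigma^\ell$.

Fix the random choices of the algorithm. Consider a modified run in which all blocks after the $k$th are replaced by zero in the answers of round $k$. In this run, the points of round $k$ depend only on $\sigma^1,\dots,\sigma^{k-1}$. The output is independent of $\sigma^\ell$, so it succeeds with probability at most $2^{-d}$.

The true and modified runs agree unless, for some $k$, a point $x$ of the modified round $k$ has $(\sigma^i)^T\pi(x^i)>\delta d$ for some $i\ge k$. By Hoeffding's inequality, each of these at most $Q\ell$ events has probability at most $\exp(-\delta^2d/2)$. ∎

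If $Q$ is polynomial in $d$, Theorem 4 shows that a constant multiple of $\sqrt{d/\log d}$ rounds can be necessary, although $\Lambda=O(\log d)$.

*Remark 3* The proof in [24] passes from the componentwise estimate to a weighted maximum norm estimate. Lemma 2 needs the componentwise one, and a norm estimate alone is unlikely to suffice. To see why, encode a monotone Boolean circuit with $n$ gates by inputs $\pm1$ and the equations $x_i=(1-\delta)\max\{x_j,x_k\}$ or $x_i=(1-\delta)\min\{x_j,x_k\}$, with $\delta=1/(2n)$. This is a maximum norm contraction with two variables in each component. Its fixed point has entries of modulus at least $1/2$, whose signs are the gate values. Evaluating such circuits is P-complete [9], whereas linear systems can be solved quickly in parallel.

## 4 Examples

The following examples compare proved bounds. We report no numerical experiments, and the constants in (7) have not been optimized.

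*Example 1* Let $n=N^2$, let $A$ be the five-point matrix with diagonal $4$, and let $B=I_N\otimes\operatorname{tridiag}(-1,4,-1)$. This is Example 1 of [24] without diagonal shifts. We also allow the sign of any off-diagonal entry of either matrix to be reversed.

In (22) we have $\Omega=I$ and $J=|C_A|/4$. The Perron vector of $J$ gives $\delta=1-\cos(\pi/(N+1))$. By Corollary 2, the problem is solved in $n\log^{O(1)}(n/\varepsilon)$ operations, for every $q$ and every sign pattern.

For $N=512$, the bound (18) gains a decimal digit every 239 linear solves. The bound $(1-\delta)^k$ for the Jacobi iteration (23) gains one about every $1.2\times10^5$ sweeps. Both are worst-case figures, and the particular right-hand sides tested in [24] need far fewer iterations.

*Example 2* Let $S$ be the lower shift matrix and let $\delta=1/(2n)$. Take

$$A=I-(1-\delta)S,\qquad B=I+(1-\delta)S,\qquad q=-e_1.$$

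Both are $H_+$-matrices, and the sign assumption of [24] fails at every nonzero off-diagonal entry. With $\Omega=I$ and $\gamma=2$, equation (3) is $x=(1-\delta)S|x|+e_1$. Its solution is $x_j^*=(1-\delta)^{j-1}>1/2$. The example serves only to separate the iteration counts. Start all methods from zero.

- In the two-step accelerated overrelaxation method of [24], with the same parameters for $A$ and $B$, the matrices $M_i$ and $N_i$ are multiples of $I$. After $k$ iterations only the first $2k$ entries can be nonzero. The error exceeds $1/2$ while $k<n/2$, whatever these parameters are.
- In the generalized Newton method [14], with $\operatorname{sign}0=0$, only the first $k$ entries are nonzero after $k$ steps. The error exceeds $1/2$ while $k<n$.
- Method 3, with $u=e$ and $a_0=1$, reaches the error $\varepsilon$ in $O(\log n\cdot\log(\varepsilon^{-1}\log n))$ steps.

*Example 3* With $A$, $B$, $\Omega$ and $J$ as in (22), replace the equation in (1) by

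$$Az-Br+q+f(z,r)=0.$$

Suppose that

$$|f(z,r)-f(z',r')|\le F\big(|z-z'|+\Omega^{-1}|r-r'|\big),$$

where $F\ge0$ has at most $d$ nonzero entries in each row. For $\gamma=2$, the expression in parentheses equals $|x-x'|$. Equation (23) gains the term $-D_A^{-1}f$, and its majorant becomes $J+D_A^{-1}F$. Theorems 1 and 3 apply whenever this majorant satisfies (A2). The function $f$ may couple different variables, may be nonsmooth and nonmonotone, and is accessed only through its values.

## 5 Conclusions

For maps satisfying (A1) and (A2), the number of linear solves needed to reach a given accuracy depends only logarithmically on $1/\delta$, up to a $\log\log$ factor, and not at all on the dimension. This applies to every solvable HLCP whose two-step majorant is convergent. Under the sign-free condition of Corollary 2, with the weights given, it yields a randomized nearly linear time algorithm.

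The lubrication example of [24] is not settled here. Already for a constant film, the matrix in (22) has $\rho(J)=\sqrt2\cos(\pi/(n+1))$, which is at least one for $n\ge3$. It also remains open whether the factor $\Lambda$ can be removed from Theorem 1, and what the correct power of $d$ is, between $1/2$ and $2$.
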